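# The Price of Affine Invariance in Low-Regret Cutting-Plane Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a cutting-plane algorithm is the total distance from the hidden point to the hyperplanes it receives. Gollapudi et al. bounded the regret of the center-of-gravity and John ellipsoid methods by $\exp(O(d\log d))$, and asked whether either has $\mathrm{poly}(d)$ regret. We show that their regrets are $2^{\Theta(d)}$ and $d^{(1/2+o(1))d}$. More generally, *every* algorithm that queries a continuous affine-invariant center of the knowledge set has regret $\Omega(1.1^d)$.

Affine invariance is the only obstacle. We construct a continuous center that commutes with similarities, and for which the widths of the knowledge set in the cutting directions sum to $O(d\log d)$ over any horizon. This lets the learner certify its losses, which it never observes, and we prove that no algorithm has certificates of smaller order. A variant keeps this guarantee and also attains the optimal regret $O(\sqrt d)$.

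## 1 Introduction

Consider a navigation service that suggests a route and then sees which route the driver takes. The driver's preferences form an unknown vector $w^*\in\mathbb R^d$, and each choice rules out some values of $w^*$. A natural strategy is to keep the set of values that remain possible and to act as if $w^*$ were its center. Does this work, and which center should the service use?

Gollapudi, Guruganesh, Kollias, Manurangsi, Paes Leme and Schneider [10] call this problem *contextual recommendation*, and reduce it to the following game. A point $w^*$ is hidden in the unit ball $\mathsf B$. In round $t$ the learner queries a point $p_t$ and receives a unit vector $v_t$ with $\langle w^*-p_t,v_t\rangle\ge0$. This inner product is the learner's loss, and the sum of the losses is its *regret*. The *knowledge set* $K_t$ consists of the points consistent with the answers before round $t$.

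They proved that querying the center of gravity of $K_t$, or the center of its John ellipsoid, has regret $\exp(O(d\log d))$ for every horizon. They left open the true regret of these two methods, and in particular whether it is polynomial [10, Section 4.1]; see also [14]. The minimax regret has since been shown to be $\Theta(\sqrt d)$ [12, 21, 22], but by algorithms that do not query a center of $K_t$. We answer the original question, and determine what centers can achieve in general.

### 1.1 Centers and certificates

A *center* is a map $\mathsf c$ that assigns to each convex body $K\subset\mathbb R^d$ a point $\mathsf c(K)\in K$, continuously in the Hausdorff metric. We identify it with the algorithm that queries $p_t=\mathsf c(K_t)$.

A center is *affine-invariant* if $\mathsf c(AK)=A\,\mathsf c(K)$ for every invertible affine map $A$. Such maps were introduced by Grünbaum [11]. They form an infinite-dimensional family that includes the center of gravity, the Santaló point, and the centers of the John and Löwner ellipsoids [18]. A center is *similarity-invariant* if the same identity holds for isometries and dilations.

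We also study a stronger notion of regret. The learner never sees its loss. The best upper bound it can give at the end of round $t$ is $\max_{w\in K_t}\langle w-p_t,v_t\rangle$, and we call the sum of these bounds the *certified regret*. For an algorithm with $p_t\in K_t$,
$$\text{regret}\ \le\ \text{certified regret}\ \le\ \sum_t \mathsf{width}(K_t;v_t).$$
We call the last sum the *total width*. It is the quantity that the analyses in [10] control. To our knowledge, their bounds of $\exp(O(d\log d))$, and $O(d\log T)$ over $T$ rounds, are still the best stated for it.

### 1.2 Our results and techniques

We prove the following.

1. Every affine-invariant center has regret $\Omega(1.1^d)$ (Theorem 4.1).
2. The center of gravity has regret $2^{\Theta(d)}$, and the John center has regret $d^{(1/2+o(1))d}$ (Theorem 4.3).
3. Any algorithm whose queries guarantee to remove a constant fraction of the volume has regret $\Omega(T/d)$ for an exponentially long time, whether or not it is invariant (Theorem 4.4).
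4. There is an explicit similarity-invariant center with total width $O(d\log d)$ (Theorem 5.4). Every algorithm has certified regret $\Omega(d\log d)$, and every similarity-invariant center has regret $\Omega(d)$ (Theorem 5.7).
5. One algorithm has both regret $O(\sqrt d)$ and total width $O(d\log d)$ (Theorem 5.5).

The best possible regret therefore depends on the symmetry required of the algorithm.

| Class of algorithms | Best possible regret |
|---|---|
| All algorithms (previously known) | $\Theta(\sqrt d)$ |
| Similarity-invariant centers | between $\Omega(d)$ and $O(d\log d)$ |
| Affine-invariant centers | $2^{\Theta(d)}$ |

The difficulty in the lower bounds is that every cut passes through the query, so the oracle seems to have little control over $K_t$. We show that, by making one coordinate very thin, it can carve *any* convex shape in the other $d-1$ coordinates.

The oracle uses this to build a body from four copies of a set $D$, three of which are tiny and sit near a boundary point of the fourth. An affine-invariant center cannot tell which copy is the large one, so it lies three quarters of the way towards that boundary point. A cut there costs the learner a constant and removes an exponentially small part of $D$. The oracle then repeats the construction elsewhere.

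For the upper bounds we start from the parallel bodies $K+r\mathsf B$. A cut through the centroid of $K+r\mathsf B$ makes progress at scale $r$. These centroids form the *curvature path* of [10], and the learner cannot know which point of the path to use until it sees the cut. We instead tilt the uniform measure on each $K+r\mathsf B$ by an exponential factor, so that all the measures have the same mean. We choose this mean so that the tilts cancel on average, and one query then serves every scale.

Our bounds concern regret and width, and we do not analyze running time. The lower bounds are for the cutting-plane game, in which the question was posed.

### 1.3 Related work

Logarithmic regret for contextual recommendation, also called online inverse linear optimization, was obtained in [3, 10, 22]. Horizon-independent $O(d)$ bounds appeared in [9] and [8]. Sakaue [21] reached $O(\sqrt d)$, and Gupta et al. [12] and Zhou [23] did so efficiently, including in the cutting-plane game. These bounds are stated for a fixed hidden point. What is new in Theorem 5.5 is the simultaneous optimal bound on total width.

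The closest lower bounds come from contextual search, where the direction is announced before the learner chooses a threshold. Lobel, Paes Leme and Vladu [16, Theorem 8.3] showed that cutting through the centroid can make $\Omega(d^2\log(1/(\varepsilon\sqrt d)))$ errors of size $\varepsilon$. Theorem 4.4 gives $2^{\Omega(d)}$ errors of size $1/2$. Paes Leme and Schneider [20] proved exponential upper bounds for halving the width and for halving the volume, and a matching lower bound for the former. We settle the latter in Section 4.3. That thin directions can mislead the centroid was observed in [16], and for convex body chasing in [2].

The volumes of parallel bodies were used as potentials in [15], and weighted centroids of parallel bodies appear in [7]. Scales are pooled, by other means, in [9, 21]. At each single scale, our potential is the entropic barrier of Bubeck and Eldan [6], up to sign and an additive constant. Section 5.3 replaces cuts by density updates, as was done for contextual search in [19].

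## 2 Model and preliminaries

We set $K_1=\mathsf B$ and $K_{t+1}=K_t\cap\{w:\langle w-p_t,v_t\rangle\ge0\}$. The oracle chooses $v_t$ after seeing $p_t$, and must keep $K_{t+1}$ nonempty. Algorithms are deterministic. The regret of an algorithm is the supremum of $\sum_{t\le T}\langle w^*-p_t,v_t\rangle$ over all $T$, all oracles and all $w^*\in K_{T+1}$. Certified regret and total width are also taken in the worst case.

A play against a deterministic algorithm can be fixed in advance. Our lower bounds therefore also hold against the weak oracles of [10].

### 2.1 Convex geometry preliminaries and notation

A convex body is a compact convex set with nonempty interior. We write $\mathsf{width}(K;v)=\max_{x,y\in K}\langle x-y,v\rangle$ and $\kappa_n=\mathsf{Vol}(\mathsf B^n)\le(2\pi e/n)^{n/2}$. Logarithms are natural.

The *depth* of $p$ in $K$ is the least fraction of $\mathsf{Vol}(K)$ in a halfspace with $p$ on its boundary. By Grünbaum's theorem, the center of gravity has depth at least $1/e$.

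The John ellipsoid $E$ of $K$ is its unique inscribed ellipsoid of maximum volume. Ball [1] proved that $\mathsf{Vol}(K)/\mathsf{Vol}(E)$ is largest for a simplex, where it equals $d^{d/2}e^{O(d)}$. Hence the John center has depth at least $d^{-d/2}e^{-O(d)}$.

If a hyperplane with unit normal $v$ divides $K$ into $K^+$ and $K^-$, then [10, Lemma 2.3 and the identity preceding it] gives
$$\mathsf{Vol}(K^++r\mathsf B)+\mathsf{Vol}(K^-+r\mathsf B)\le\Big(1+\frac{2rd}{\mathsf{width}(K;v)}\Big)\mathsf{Vol}(K+r\mathsf B).\tag{1}$$

For a unit vector $z\in\mathbb R^k$, the spherical caps $\{\langle x,z\rangle>1/2\}$ and $\{\langle x,z\rangle>3/4\}$ have normalized measure at most $(\sqrt3/2)^k$ and $(2/3)^k$. Indeed, the cones joining them to the origin lie in $z/2+(\sqrt3/2)\mathsf B^k$ and $2z/3+(2/3)\mathsf B^k$.

### 2.2 Log-concave measures and exponential tilts

Let $Z$ be a real log-concave variable with mean $0$ and variance $1$. Then $\Pr[Z\le0]\ge1/e$, the density of $Z$ is at most $1$, and $\Pr[|Z|>s]\le e^{1-s}$ [17, Section 5]. It follows that, for an absolute constant $\varepsilon_0>0$,
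$$\Pr[Z<-1/8]\ge1/5,\qquad \log\mathbb E\,e^{aZ}\le1/100\quad(0\le a\le\varepsilon_0).\tag{2}$$

Let $f$ be a log-concave function on $\mathbb R^d$ with all exponential moments finite. For $p$ in the interior of its support, define
$$H(f,p)=\min_{\theta\in\mathbb R^d}\ \log\int f(x)e^{\langle\theta,x-p\rangle}dx .$$
We use three standard facts about exponential families [5]:

- The minimizer $\theta$ exists and is unique.
- The probability measure $\mu\propto fe^{\langle\theta,\cdot\rangle}$ has mean $p$. We call it the *tilt of $f$ with mean $p$*.
- The function $H(f,\cdot)$ is smooth and strictly concave, with gradient $-\theta$ at $p$.

Let $\psi$ be concave, possibly taking the value $-\infty$. Using $\theta+av$ in the definition of $H(fe^\psi,p')$ gives, for any $a\in\mathbb R$,
$$H(fe^\psi,p')\le H(f,p)+\langle\theta,p-p'\rangle-a\langle v,p'-p\rangle+\log\mathbb E_{X\sim\mu}\,e^{\psi(X)+a\langle v,X-p\rangle}.\tag{3}$$

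## 3 From Central Cuts to Arbitrary Convex Bodies

We begin by showing how the oracle can control the knowledge set. In the next two lemmas, $\mathsf c$ is a center with finite regret. We write points as $(z,u)\in\mathbb R^{d-1}\times\mathbb R$, and call a set *reachable* if it is the knowledge set after some finite play against $\mathsf c$.

**Lemma 3.1 (Thinning).** *Every reachable $K$ is a convex body, and $\mathsf c(K)\in\operatorname{int}K$. If $b$ is in the range of $u$ on $K$ and $\lambda>0$, the oracle can move from $K$ to $K\cap\{u\in I\}$, for some interval $I$ with $b\in I\subseteq[b-\lambda,b+\lambda]$.*

*Proof.* Suppose $\mathsf c(K)$ lies on the boundary of a reachable body $K$. The oracle can return the same supporting halfspace forever, and an interior $w^*$ then gives infinite regret. The first claim follows by induction.

For the second, answer with $\pm e_d$, always keeping the level $u=b$. The ranges of $u$ are nested intervals containing $b$. Suppose their intersection has length $\ell>0$. A point of $K$ whose last coordinate is the midpoint of this intersection survives every cut and loses at least $\ell/2$ in each round. This contradicts finite regret. ∎

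**Lemma 3.2 (Carving).** *Let $K$ be reachable, and let $L\subset\mathbb R^{d-1}$ be a convex body with $L\times\{b\}\subset\operatorname{int}K$. For every $\varepsilon>0$, the oracle can move from $K$ to a body $K'$ such that, for some interval $I$,*
$$L\times I\subseteq K'\subseteq(L+\varepsilon\mathsf B^{d-1})\times I .$$

*Proof.* Take a polytope inside $L+\varepsilon\mathsf B^{d-1}$ that contains $L$ in its interior. By rescaling its constraints, write it as $\{\varphi_1\ge-1,\dots,\varphi_n\ge-1\}$, where each $\varphi_i$ is affine and $\varphi_i\ge1$ on $L$.

We maintain that the knowledge set contains $L\times I$, where $I$ is its current range of $u$. Thinning around $b$ establishes this. We then impose the constraints one at a time.

Let $(z_0,u_0)$ be the current query. It is an interior point, so $b'=u_0-\lambda\varphi_i(z_0)$ lies in $I$ for small $\lambda>0$. Return the halfspace
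$$\{u\le b'+\lambda\varphi_i(z)\},$$
whose boundary passes through the query. It contains $L\times(-\infty,b'+\lambda]$. Now thin around $b'$ until $|u-b'|\le\lambda$ on the knowledge set. The invariant holds again, and every remaining point satisfies $\varphi_i(z)\ge(u-b')/\lambda\ge-1$. ∎

We can now reduce lower bounds on regret to a construction that does not involve the dynamics of the game. Let $k+m=d-1$, and let $\pi$ be the projection onto the first $k$ coordinates.

**Theorem 3.3.** *Let $\mathsf c$ be an affine-invariant center. Let $\mathsf B^k\supseteq D_1\supseteq\dots\supseteq D_{N+1}$ be convex bodies, and let $o\in\operatorname{int}D_{N+1}$. For each $j\le N$, let $L_j\subset\mathbb R^k\times\mathbb R^m$ be a convex body with*
$$D_j\times\{0\}\subseteq L_j\subseteq D_j\times\mathbb R^m .$$
*Put $q_j=\pi\,\mathsf c(L_j\times[0,1])$, and let $v_j$ be a unit vector with $\langle x-q_j,v_j\rangle\ge0$ on $D_{j+1}$. Then $\mathsf c$ has regret at least $\sum_{j\le N}\langle o-q_j,v_j\rangle$.*

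*Proof.* We may assume the regret is finite. Fix $\gamma\in(0,1)$ and let $\chi_j(x)=o+\gamma^j(x-o)$. The oracle plays $N$ phases. Before phase $j$, it maintains that for some $y_j$ and $b_j$,
$$\chi_j(D_j)\times\{y_j\}\times\{b_j\}\subset\operatorname{int}K.$$
This holds for $j=1$ with $y_1=0$ and $b_1=0$.

For small $\eta>0$, the body $L'=\{(\chi_j(x),y_j+\eta y):(x,y)\in L_j\}$ satisfies $L'\times\{b_j\}\subset\operatorname{int}K$. Apply Lemma 3.2 to $L'$, obtaining $K'$ and $I$. After we rescale the last coordinate so that $I$ becomes $[0,1]$, the body $K'$ is within distance $\varepsilon$ of $L'\times[0,1]$. By continuity and affine invariance,
$$\pi\,\mathsf c(K')\to\chi_j(q_j)\qquad\text{as }\varepsilon\to0.$$
The oracle ends the phase by answering $(v_j,0,0)$.

We check the invariant. Since $o$ is interior to $D_{j+1}$, we have $\langle o-q_j,v_j\rangle>0$. Hence $\langle x-\chi_j(q_j),v_j\rangle>0$ on the compact set $\chi_{j+1}(D_{j+1})$. For small $\varepsilon$, this set lies strictly on the retained side of the cut.

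Since $o\in\operatorname{int}\pi(L_j)$, there is a $y^\circ$ with $(o,y^\circ)\in\operatorname{int}L_j$. By convexity, $\chi_1(D_{j+1})\times\{(1-\gamma)y^\circ\}\subset\operatorname{int}L_j$. So the invariant holds with $y_{j+1}=y_j+\eta(1-\gamma)y^\circ$ and with $b_{j+1}$ the midpoint of $I$.

Finally take $w^*=(o,y_{N+1},b_{N+1})$. The last round of phase $j$ has loss arbitrarily close to $\gamma^j\langle o-q_j,v_j\rangle$, and all other losses are nonnegative. Let $\gamma\to1$. ∎

## 4 The Regret of Classical Cutting-Plane Algorithms

### 4.1 An exponential lower bound for every affine-invariant center

**Theorem 4.1.** *For $d\ge12$, every affine-invariant center has regret at least $\frac38(3/2)^{\lfloor d/4\rfloor-1}=\Omega(1.1^d)$.*

*Proof.* Let $k=\lfloor d/4\rfloor-1$. For a convex body $D\subset\mathbb R^k$ and $z\in\mathbb R^k$, let $L(D,z)\subset\mathbb R^{d-1}$ be the set of points
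$$\big(\lambda_1x_1+(1-\lambda_1)z,\ \ \lambda_2x_2,\lambda_2,\ \ \lambda_3x_3,\lambda_3,\ \ \lambda_4x_4,\lambda_4,\ \ g\big),$$
where $x_i\in D$, $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $g\in[0,1]^{d-4k-4}$. This is a convex body. If $z\in D$, it lies between $D\times\{0\}$ and $D\times\mathbb R^m$.

Permuting the four pairs $(\lambda_ix_i,\lambda_i)$ is an affine symmetry of $L(D,0)\times[0,1]$. The center of this body is fixed by these symmetries, so it has $\lambda_i=1/4$ for all $i$. Let $c(D)$ denote its first $k$ coordinates. We obtain $L(D,z)$ from $L(D,0)$ by the shear that adds $(\lambda_2+\lambda_3+\lambda_4)z$ to those coordinates. Therefore
$$\pi\,\mathsf c\big(L(D,z)\times[0,1]\big)=c(D)+\tfrac34z ,$$
where $c(D)$ does not depend on $z$.

Start with $D_1=\mathsf B^k$ and $o=0$. Given $D_j$, choose a unit vector $z_j\in D_j$ with $\langle c(D_j),z_j\rangle\ge0$, and set
$$L_j=L(D_j,z_j),\qquad v_j=-z_j,\qquad D_{j+1}=D_j\cap\{\langle x,z_j\rangle\le3/4\}.$$
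Then $\langle q_j,z_j\rangle\ge3/4$. So the hypotheses of Theorem 3.3 hold, and each index contributes at least $3/4$.

A suitable $z_j$ exists unless the $j-1$ removed caps cover a hemisphere. It therefore exists whenever $(j-1)(2/3)^k<1/2$, and we can take $N\ge\frac12(3/2)^k$. ∎

### 4.2 The center of gravity and the John center

We first sharpen the upper bound of [10]. The new ingredient is a form of Ruzsa's triangle inequality.

**Lemma 4.2.** *If every cut discards at least a $\delta$ fraction of the volume of $K_t$, the total width is $O\big(2^d\,d\,(d+\log\frac1\delta)/\delta\big)$.*

*Proof.* Let $K^+$ and $K^-$ be the retained and discarded parts of $K$. Let $z\in K+r\mathsf B$, and choose $x\in K$ with $\|z-x\|\le r$. Then $(K+K)\cap(z+K^-+r\mathsf B)$ contains $x+K^-$. Integrating the volume of this intersection over $z\in\mathbb R^d$ gives
$$2^d\,\mathsf{Vol}(K)\,\mathsf{Vol}(K^-+r\mathsf B)\ge\mathsf{Vol}(K^-)\,\mathsf{Vol}(K+r\mathsf B).$$
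Thus $\mathsf{Vol}(K^-+r\mathsf B)\ge\gamma\,\mathsf{Vol}(K+r\mathsf B)$, where $\gamma=\delta2^{-d}$.

For $j\ge0$, consider the rounds with width in $(2^{-j},2^{1-j}]$, and put $r=\gamma2^{-j}/(4d)$. By (1), each of them multiplies $\mathsf{Vol}(K_t+r\mathsf B)$ by at most $1-\gamma/2$. This volume is nonincreasing and stays between $r^d\kappa_d$ and $2^d\kappa_d$. So there are at most $(2d/\gamma)\log(2/r)$ such rounds. Multiply by $2^{1-j}$ and sum over $j$. ∎

**Theorem 4.3.** *The regret of the center of gravity is between $\Omega(1.1^d)$ and $O(d^22^d)$. The regret of the John center is $\exp\big(\frac d2\log d\pm O(d\log\log d)\big)$.*

*Proof.* Both upper bounds follow from Lemma 4.2 and the depth bounds of Section 2.1. The first lower bound is Theorem 4.1. For the John center we apply Theorem 3.3 to a family of simplices whose John ellipsoids sit just above a paraboloid.

*The simplices.* Let $d$ be large, so that $m=\lceil d/\log d\rceil\ge24$. Put $n=d-m-2$ and $k=n+1$. Write points of $\mathbb R^{d-1}$ as $(\xi,h,y)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$. For $z\in[0,1/2]^n$, define
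$$a_z=\mathbf 1+\tfrac mdz,\qquad \tau_z(\xi)=\|\xi\|^2-\|\xi-a_z\|^2 .$$
Note that $\tau_z$ is affine.

Write points of the standard simplex with $d$ coordinates as $(\lambda_0,\lambda,\lambda_*,y)$, with $\lambda\in\mathbb R^n$ and $y\in\mathbb R^m$, and let $Y=\sum_iy_i$. Let $S_z\subset\mathbb R^{d-1}$ be its image under the affine bijection that keeps $y$ and sets
$$\xi=d\lambda+Yz,\qquad h=\tau_z(\xi)+3d\lambda_* .$$
The face $y=0$ of $S_z$ is $F_z\times\{0\}$, where
$$F_z=\Big\{(\xi,h):\ \xi\ge0,\ \ h\ge\tau_z(\xi),\ \ \textstyle\sum_i\xi_i+\frac13\big(h-\tau_z(\xi)\big)\le d\Big\}.$$

*Their John ellipsoids.* The John ellipsoid $E_z$ of $S_z$ is the image of the inscribed ball of the standard simplex. That ball has center $\mathbf 1/d$ and radius $1/\sqrt{d(d-1)}\le2/d$. So the center of $E_z$ has $\xi=a_z$ and $h-\tau_z(\xi)=3$.

On $E_z$ we have $|Y-m/d|\le2\sqrt m/d\le m/(2d)$. Consequently, on $E_z$,
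$$\xi\ge0,\qquad\|\xi-a_z\|\le2+\tfrac{\sqrt{mn}}{d}\le3,\qquad\textstyle\sum_i\xi_i\le d-\frac{dY}2\le d-\frac m4,\qquad0\le h-\tau_z(\xi)\le9 .$$

Now take $z'\in[0,1/2]^n$ with $\Delta=\|a_z-a_{z'}\|\ge12$. We always have $\Delta^2\le m^2n/(4d^2)\le m/4$. On $E_z$,
$$\tau_z(\xi)-\tau_{z'}(\xi)=\Delta^2+2\langle\xi-a_z,a_z-a_{z'}\rangle\in[\Delta^2/2,\,3\Delta^2/2],$$
and therefore
$$72\le h-\tau_{z'}(\xi)\le9+\tfrac{3m}8\le\tfrac{3m}4.\tag{4}$$
These bounds show that $\pi(E_z)\subseteq F_{z'}$, and also that $\pi(E_z)\subseteq F_z$.

*The sequence.* Let $z_1,\dots,z_{N+1}$ be a maximal $(12d/m)$-separated subset of $[0,1/2]^n$. Comparing volumes,
$$N+1\ge\frac{2^{-n}}{\kappa_n(12d/m)^n}\ge\Big(\frac{m\sqrt n}{100d}\Big)^n=\exp\Big(\frac d2\log d-O(d\log\log d)\Big).$$
Define
$$D_j=\operatorname{conv}\bigcup_{i\ge j}\pi(E_{z_i}),\qquad L_j=S_{z_j}\cap(D_j\times\mathbb R^m).$$
Since $D_j\subseteq F_{z_j}$, we have $D_j\times\{0\}\subseteq L_j$. Since $E_{z_j}\subseteq L_j\subseteq S_{z_j}$, the John ellipsoid of $L_j$ is $E_{z_j}$.

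By uniqueness, the John ellipsoid of $L_j\times[0,1]$ is symmetric under $u\mapsto1-u$. The volume of such an ellipsoid is proportional to its height times the volume of its projection to $\mathbb R^{d-1}$. So that projection is $E_{z_j}$.

It follows that $q_j$ lies on the boundary of the halfspace $\{h-\tau_{z_j}(\xi)\ge3\}$. Let $v_j$ be its inward unit normal. By (4), every point of $D_{j+1}$ lies in this halfspace, at distance at least $69/\sqrt{1+4\|a_{z_j}\|^2}=\Omega(d^{-1/2})$ from its boundary.

Finally, $D_1$ lies within distance $O(d)$ of the origin. Scale the construction so that $D_1\subseteq\mathsf B^k$, and take any $o\in\operatorname{int}D_{N+1}$. Theorem 3.3 gives regret $\Omega(Nd^{-3/2})$. ∎

### 4.3 Reducing the volume forces large regret

Theorem 3.3 does not bound the length of the play. We now give a direct construction with short phases. It requires no invariance, and the algorithm may depend on the history.

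**Theorem 4.4.** *Let $d\ge400$ and $\delta\ge e^{-d/120}$. Suppose every query $p_t$ of an algorithm has depth at least $\delta$ in $K_t$. Then there are a play and a hidden point for which $O(d^2\log d/\delta)$ initial rounds are followed by $2^{\Omega(d)}$ phases, each having at most $d$ rounds and ending with a loss of at least $1/2$.*

In particular, for absolute constants $C,c>0$, the center of gravity has regret $\Omega(T/d)$ over $T$ rounds whenever $Cd^2\log d\le T\le2^{cd}$.

*Proof.* Let $k=\lfloor d/200\rfloor$ and $m=d-k$, and write points as $(x,y)\in\mathbb R^k\times\mathbb R^m$. Queries have positive depth, so they are interior points.

*Initial rounds.* Cut along each coordinate $y_i$, keeping the origin, until its range has length at most $1/(4\sqrt d)$. A cut that discards a fraction $\tau$ of the range keeps a copy of $K_t$ scaled by $1-\tau$, so it discards at most a fraction $d\tau$ of the volume. Hence $\tau\ge\delta/d$, and $O(d^2\log d/\delta)$ rounds suffice.

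For $z\in\mathsf B^k$ let $\ell_z(x)=6+\langle z,x\rangle$, which lies in $[5,7]$ on $\mathsf B^k$. From now on the knowledge set has the form
$$K=\{(x,y)\in\mathsf B:\ x\in P,\ \ g_i(x)\le y_i\le f_i(x)\text{ for all }i\}.$$
Here $P$ is convex, the functions $f_i$ and $g_i$ are affine and bounded in absolute value by $1/(4\sqrt d)$ on $\mathsf B^k$, and each $f_i-g_i$ is a positive multiple of some $\ell_z$. Initially $P=\mathbb R^k$ and $z=0$.

*Reshaping one coordinate.* For any $z$, one cut can make $f_i-g_i$ a multiple of $\ell_z$. Let $(\bar x,\bar y)$ be the query. By symmetry, assume that $\bar y_i-g_i(\bar x)\le\frac12(f_i-g_i)(\bar x)$. Return $\{y_i\le g_i(x)+\lambda\ell_z(x)\}$, with $\lambda>0$ chosen so that the boundary contains the query. For $x\in\mathsf B^k$,
$$\lambda\ell_z(x)\le\tfrac75\lambda\ell_z(\bar x)\le\tfrac7{10}(f_i-g_i)(\bar x)\le\tfrac{49}{50}(f_i-g_i)(x).$$
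So the new constraint replaces $f_i$.

*The phases.* Take a maximal set of unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. By the cap bound, it has at least $(2/\sqrt3)^k$ elements. We run one phase for each element $z$. We maintain that $P$ contains the origin and the ball $Q_z=\frac34z+\frac18\mathsf B^k$ for every unused $z$.

In the phase for $z$, first reshape all $m$ coordinates. The fiber of $K$ over $x$ then has volume at most $\Lambda\ell_z(x)^m$ for a constant $\Lambda$. Equality holds on $Q_z$, where the constraint $(x,y)\in\mathsf B$ is inactive. Hence
$$\frac{\mathsf{Vol}(K\cap\{\langle z,x\rangle\le1/2\})}{\mathsf{Vol}(K)}\le\frac{(13/2)^m}{8^{-k}(53/8)^m}=8^k\Big(\frac{52}{53}\Big)^m<e^{-d/120}.$$
By the depth assumption, the next query has $\langle z,\bar x\rangle>1/2$. Answer with $(-z,0)$. This keeps $x=0$. It also keeps every other $Q_{z'}$, on which $\langle z,x\rangle\le\frac38+\frac18$.

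At the end, choose a surviving $w^*$ with $x=0$. The last round of each phase has loss at least $1/2$. ∎

The same construction applies to the contextual search rule of [20] that always halves the volume. To reshape coordinate $i$, assume by symmetry that at least half the volume lies below $(f_i+g_i)/2$. Take the least $\lambda$ for which the cut bisects $K$, and announce its normal as the context. By minimality, $\lambda\ell_z\le\frac12(f_i-g_i)$ at some point of $\mathsf B^k$, which is all that the proof uses. Together with Lemma 4.2, this shows that the rule has regret $2^{\Theta(d)}$.

## 5 Designing a Low-Regret Center

### 5.1 The multiscale center

Put $\beta=1/\log(768d)$ and $\alpha=\beta/(1+\beta)$. Then $\alpha\le1/2$, $\alpha/(1-\alpha)=\beta$ and $1/\alpha=O(\log d)$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((0,\rho])=\rho^\alpha$.

For a nonempty compact convex set $K$ and $p\in K$, define
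$$h_r(K,p)=H\Big(\frac{\mathbf 1_{K+r\mathsf B}}{\mathsf{Vol}(r\mathsf B)},\,p\Big),\qquad F(K,p)=\int_0^\infty h_r(K,p)\,d\nu(r).$$
Up to the additive constant $\log\mathsf{Vol}(r\mathsf B)$, the quantity $h_r(K,p)$ is the largest entropy of a distribution on $K+r\mathsf B$ with mean $p$. The *multiscale center* of $K$ is
$$\mathsf{mc}(K)=\operatorname*{arg\,max}_{p\in K}F(K,p).$$

**Lemma 5.1.** *The map $\mathsf{mc}$ is a well-defined similarity-invariant center. If $K\subseteq\mathsf B$, then $0\le h_r(K,p)\le d\log(1+1/r)$ and $0\le F(K,p)\le2d/\alpha$.*

*Proof.* Since $p+r\mathsf B\subseteq K+r\mathsf B$, Jensen's inequality gives $h_r\ge0$. Taking $\theta=0$ gives the upper bound on $h_r$. Integrating by parts,
$$\int_0^\infty\log(1+1/r)\,d\nu(r)=\int_0^\infty\frac{r^{\alpha-1}}{1+r}\,dr=\frac{\pi}{\sin\pi\alpha}\le\frac2\alpha .$$

The function $F$ is invariant under isometries, is monotone in $K$, and satisfies $F(\lambda K,\lambda p)=\lambda^\alpha F(K,p)$. It is strictly concave in $p$, and continuous in $p$ by dominated convergence. So the maximizer exists, is unique and commutes with similarities.

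For continuity, let $K_n\to K$, and place the origin in the interior of $K$. Then $(1-\varepsilon_n)K\subseteq K_n\subseteq(1+\varepsilon_n)K$ with $\varepsilon_n\to0$. Monotonicity and homogeneity give
$$F\Big(K,\frac{\mathsf{mc}(K_n)}{1+\varepsilon_n}\Big)\ge\Big(\frac{1-\varepsilon_n}{1+\varepsilon_n}\Big)^{\alpha}\max_{p\in K}F(K,p).$$
Since the maximizer is unique, $\mathsf{mc}(K_n)\to\mathsf{mc}(K)$. ∎

Fix $p\in K$, and let $\mu_r\propto e^{\langle\theta_r,x\rangle}$ be the tilt on $K+r\mathsf B$ with mean $p$. For $w\in K$, let $\partial_wF(K,p)$ be the right derivative of $\lambda\mapsto F(K,p+\lambda(w-p))$ at $0$. Difference quotients of concave functions are monotone, so monotone convergence gives
$$\partial_wF(K,p)=\int_0^\infty\langle\theta_r,p-w\rangle\,d\nu(r)\ \in(-\infty,\infty].$$
At $p=\mathsf{mc}(K)$, this is at most $0$ for every $w\in K$.

### 5.2 An $O(d\log d)$ bound on the total width

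A strong tilt could concentrate $\mu_r$ near a hyperplane, and a cut would then make no progress. The next lemma limits this in terms of $\langle\theta_r,p-w\rangle$, the quantity whose average we control. Its first claim is well known from simulated annealing [13].

**Lemma 5.2.** *Let $\mu\propto e^{\langle\theta,x\rangle}$ be a probability measure with mean $p$ on a convex body $A$. Let $w\in A$ and $g=\langle\theta,p-w\rangle$. Then $g\ge-d$. Moreover, the standard deviation $\sigma$ of $\mu$ in any unit direction $v$ satisfies*
$$\sigma\ge\frac{|\langle w-p,v\rangle|}{8(2d+g)} .$$

*Proof.* Let $X\sim\mu$, and let $\mu'$ be the law of $X'=(1-\lambda)X+\lambda w\in A$. The density of $\mu'$ at $X'$ is $(1-\lambda)^{-d}$ times that of $\mu$ at $X$. Hence
$$\mathrm{KL}(\mu'\,\|\,\mu)=-d\log(1-\lambda)+\mathbb E\langle\theta,X-X'\rangle=-d\log(1-\lambda)+\lambda g .$$
This is nonnegative, and letting $\lambda\to0$ gives $g\ge-d$.

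Now take $\lambda=1/(2(2d+g))\le1/2$. The divergence is at most $\lambda(2d+g)=1/2$. By Pinsker's inequality, the total variation distance between $\mu$ and $\mu'$ is at most $1/2$.

The means of $\langle X,v\rangle$ and $\langle X',v\rangle$ differ by $\Delta=\lambda|\langle w-p,v\rangle|$, which we may assume is positive. Both variances are at most $\sigma^2$. Chebyshev's inequality at the midpoint of the means shows that the total variation distance is at least $1-8\sigma^2/\Delta^2$. Thus $\sigma\ge\Delta/4$. ∎

The following is our replacement for Grünbaum's theorem. The slack $M$ is only needed in Section 5.3.

**Lemma 5.3.** *Let $p\in K\subseteq\mathsf B$ and $M\ge0$, and suppose $\partial_wF(K,p)\le M$ for all $w\in K$. Let $v$ be a unit vector, let $\omega=\mathsf{width}(K;v)$, and let $K'=K\cap\{\langle x-p,v\rangle\ge0\}$. Then for every $p'\in K'$,*
$$F(K',p')\le F(K,p)+\partial_{p'}F(K,p)-\frac1{10}\Big(\frac{\omega}{256(3d+M)}\Big)^{\beta}.$$

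*Proof.* Apply (3) with $a=0$ and $e^\psi=\mathbf 1_{K'+r\mathsf B}$, and integrate over $r$:
$$F(K',p')\le F(K,p)+\partial_{p'}F(K,p)+\int_0^\infty\log\mu_r(K'+r\mathsf B)\,d\nu(r).\tag{5}$$
The last integrand is nonpositive, so we may assume $\omega>0$.

Choose $w\in K$ with $|\langle w-p,v\rangle|\ge\omega/2$, and put $g_r=\langle\theta_r,p-w\rangle$. By concavity and Lemma 5.1, $g_r\ge h_r(K,w)-h_r(K,p)\ge-d/r$. So $\int_1^\infty g_r\,d\nu\ge-d\beta\ge-d$. Writing $\Lambda=3d+M$, we obtain
$$\int_0^1(2d+g_r)\,d\nu(r)\le\Lambda .$$
This integrand is positive by Lemma 5.2.

Define $\rho\le1$ by $\rho^{1-\alpha}=\omega/(256\Lambda)$. By Markov's inequality, the scales $r\le1$ with $2d+g_r>2\Lambda\rho^{-\alpha}$ have measure at most $\rho^\alpha/2$. The remaining scales in $(0,\rho]$ therefore have measure at least $\rho^\alpha/2$. For each of them, Lemma 5.2 bounds the standard deviation of $\mu_r$ in direction $v$:
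$$\sigma_r\ge\frac{\omega\rho^\alpha}{32\Lambda}=8\rho\ge8r .$$

Since $K'+r\mathsf B\subseteq\{\langle x-p,v\rangle\ge-r\}$, inequality (2) gives $\mu_r(K'+r\mathsf B)\le4/5$ at these scales. So the integral in (5) is at most $-\rho^\alpha/10$. Finally, $\rho^\alpha=(\omega/(256\Lambda))^\beta$. ∎

**Theorem 5.4.** *The algorithm that queries $\mathsf{mc}(K_t)$ has total width at most $110\,d\,(1+\log(768d))$.*

*Proof.* Let $\omega_t=\mathsf{width}(K_t;v_t)$. Apply Lemma 5.3 with $M=0$, $p=p_t$ and $p'=p_{t+1}$. Since $(768d)^\beta=e$,
$$F(K_{t+1},p_{t+1})\le F(K_t,p_t)-\frac{\omega_t^\beta}{10e}.$$
Lemma 5.1 now gives $\sum_t\omega_t^\beta\le20e\,d/\alpha$. Since $\omega_t\le2$, we have $\omega_t\le2\omega_t^\beta$. ∎

### 5.3 Optimal regret and optimal certificates together

By Theorem 5.7 below, no similarity-invariant center has regret $O(\sqrt d)$. We reach this rate by adding to $F$ a term that depends on the history.

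**Theorem 5.5.** *There is a deterministic algorithm with $p_t\in K_t$, regret $O(\sqrt d)$ and total width $O(d\log d)$.*

*Proof.* Let $c=1/100$ and $\eta=\varepsilon_0\sqrt d/200$. For each $s\in(0,1]$ we maintain a log-concave function $f_{s,t}$, starting with the density of $N(0,I/d)$. Define
$$G_t(p)=\int_0^1H(f_{s,t},p)\,ds+\eta\sum_{i<t}\langle p-p_i,v_i\rangle,\qquad\Psi_t(p)=F(K_t,p)+\frac{G_t(p)}{\alpha}.$$
The algorithm queries the maximizer $p_t$ of $\Psi_t$ on $K_t$.

After receiving $v_t$, let $\sigma_s$ be the standard deviation in direction $v_t$ of the tilt of $f_{s,t}$ with mean $p_t$. Call $s$ *active* if $\sigma_s\ge100s/\sqrt d$. For active $s$, set
$$f_{s,t+1}=f_{s,t}\,e^{\psi_s},\qquad\psi_s(x)=c+\min\{\langle x-p_t,v_t\rangle/\sigma_s,\ 0\}.$$
For all other $s$, set $\psi_s=0$ and $f_{s,t+1}=f_{s,t}$.

*A lower bound on $G_t$.* Let $w\in K_t$ and $q=N(w,s^2I/d)$. The point $w$ satisfies all earlier cuts. So each earlier active update has $\mathbb E_q\psi_s\ge c-s/(\sigma_s\sqrt d)\ge0$. By Jensen's inequality,
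$$H(f_{s,t},w)\ge\mathbb E_q\log\frac{f_{s,t}}q\ge-\mathrm{KL}\big(q\,\|\,N(0,I/d)\big)\ge-\frac d2(1-2\log s).$$
Integrating over $s$ gives
$$G_t(w)\ge-2d+\eta\sum_{i<t}\langle w-p_i,v_i\rangle\ge-2d\qquad(w\in K_t).\tag{6}$$
We also have $H(f_{s,t},\cdot)\le c(t-1)$. So $G_t$ is continuous and concave on $K_t$, and $p_t$ is well defined. As with $F$, we may compute $\partial_wG_t$ under the integral sign.

*The update does not increase $G$.* We claim that
$$G_{t+1}(p')\le G_t(p_t)+\partial_{p'}G_t(p_t)\qquad(p'\in K_{t+1}).\tag{7}$$
Each tilt has a density equal to that of $N(0,I/d)$ times a log-concave function. The Brascamp–Lieb inequality [4] therefore gives $\sigma_s\le1/\sqrt d$. So the active scales have measure $m\le1/100$.

Take any $m'\in(m,1/2]$. The interval $(0,2m']$ contains a set $W$ of inactive scales of measure $m'$. Apply (3) with $a=\eta/m'$ for $s\in W$, and with $a=0$ otherwise. We bound the last term of (3) using (2):

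- For $s\in W$ we have $a\sigma_s\le\varepsilon_0$, so this term is at most $c$.
- For active $s$, it is at most $c+\log\big(1-\frac15(1-e^{-1/8})\big)\le-c$.
- For all other $s$, it is $0$.

These terms integrate to at most $c(m'-m)$. The terms $-a\langle v_t,p'-p_t\rangle$ integrate to $-\eta\langle v_t,p'-p_t\rangle$, which cancels the new linear term of $G_{t+1}$. Letting $m'\downarrow m$ proves (7).

*Combining the potentials.* Since $G_1\le0$, we have $\Psi_1(p_1)\le2d/\alpha$. Suppose inductively that $\Psi_t(p_t)\le2d/\alpha$. Since $F\ge0$, it follows that $G_t\le2d$ on $K_t$. For $w\in K_t$, optimality of $p_t$, concavity of $G_t$ and (6) give
$$\partial_wF(K_t,p_t)\le-\frac{\partial_wG_t(p_t)}\alpha\le\frac{G_t(p_t)-G_t(w)}\alpha\le\frac{4d}\alpha .$$
So Lemma 5.3 applies with $M=4d/\alpha$. Add $1/\alpha$ times (7), and use $\partial_{p_{t+1}}\Psi_t(p_t)\le0$:
$$\Psi_{t+1}(p_{t+1})\le\Psi_t(p_t)-\frac1{10}\Big(\frac{\alpha\,\omega_t}{1792\,d}\Big)^\beta .$$
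This completes the induction.

By (6), $\Psi_t\ge-2d/\alpha$. Since $(1792d/\alpha)^\beta=O(1)$, we get $\sum_t\omega_t\le2\sum_t\omega_t^\beta=O(d\log d)$. Finally, (6) and $G_t\le2d$ bound the regret by $4d/\eta=O(\sqrt d)$. ∎

We now return to contextual recommendation. In each round the learner recommends $x_t$ from a compact set $\mathcal X_t\subseteq\mathsf B$, observes a maximizer $x_t^*$ of $\langle\cdot,w^*\rangle$ on $\mathcal X_t$, and loses $\langle x_t^*-x_t,w^*\rangle$.

**Corollary 5.6.** *There is a contextual recommendation algorithm with regret $O(\sqrt d)$ that announces, after each round, an upper bound on its loss in that round. These bounds sum to $O(d\log d)$.*

*Proof.* Use the reduction of [10, Theorem 3.1]. Recommend a maximizer $x_t$ of $\langle\cdot,p_t\rangle$. If $x_t^*=x_t$, announce $0$ and skip the round. Otherwise pass $v_t=(x_t^*-x_t)/\|x_t^*-x_t\|$ to the algorithm of Theorem 5.5. We have
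$$0\le\langle x_t^*-x_t,w^*\rangle\le\langle x_t^*-x_t,w^*-p_t\rangle .$$
So $v_t$ is a valid answer, and the loss is at most $2\langle w^*-p_t,v_t\rangle$. Announce $2\,\mathsf{width}(K_t;v_t)$. ∎

### 5.4 Lower bounds

**Theorem 5.7.** *(a) Every algorithm has certified regret $\Omega(d\log d)$. (b) Every similarity-invariant center has regret $\Omega(d)$.*

*Proof.* (a) Let $d$ be large and $S=\sqrt d/8$. The oracle maintains a vector $a\in[0,4S/d]^d$, initially $0$, such that
$$K_t\supseteq\{w\in\mathsf B:\ w\ge a,\ \textstyle\sum_iw_i\le S\}.$$
Note that $\|a\|\le1/2$. Let $s=S-\sum_ia_i$. While $s\ge1$, the oracle answers a query $p$ by the first rule that applies.

1. If $\sum_ip_i\ge S$, it answers $-\mathbf 1/\sqrt d$. The point $a$ shows that the certified loss is at least $1/\sqrt d$.
2. If $p_i<a_i$ for some $i$, it answers $e_i$. The point $a+e_i/2$ gives a certified loss of at least $1/2$.
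3. Otherwise, fewer than $d/2$ indices have $p_i-a_i>2s/d$, and fewer than $d/2$ have $a_i>2S/d$. The oracle picks an index $i$ of neither kind, answers $e_i$, and sets $a_i=p_i$. The new value of $s$ is at least $(1-2/d)s\ge1/2$. So the new point $a+e_i/2$ gives a certified loss of $1/2$.

If this play never stops, the certified regret is infinite. Otherwise $s$ falls from $S$ to below $1$, which takes $\Omega(d\log d)$ applications of the third rule.

(b) Assume the regret is finite, and use the coordinates $(z,u)$ of Section 3. By reflection symmetry, the answers $e_1,\dots,e_{d-1}$ lead to $\mathsf B\cap\{z\ge0\}$. Thin around $0$ until $|u|\le0.1$.

As in Lemma 3.2, return a halfspace $\{u\le b+\lambda(\frac12-\sum_iz_i)\}$ through the query, with $\lambda>0$ small enough that $b$ is in the range of $u$. Then thin around $b$ until $|u-b|\le\lambda/10$. The knowledge set is now
$$K=\Big\{z\ge0,\ \ \textstyle\sum_iz_i\le\frac12-\frac{u-b}\lambda,\ \ u\in I\Big\}$$
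for an interval $I\ni b$. The ball constraint is redundant because $\sum_iz_i\le0.6$ on this set.

From now on answer $e_1$. Each knowledge set is $K\cap\{z_1\ge\tau\}$ for some $\tau\ge0$. After translation by $-\tau e_1$, it is invariant under permutations of the coordinates of $z$. So at the query, all coordinates of $z-\tau e_1$ are equal, and each is at most $0.6/(d-1)$.

Hence $\tau$ grows by at most $0.6/(d-1)$ per round. The point $w^*=(e_1/2,b)$ loses at least $0.3$ in each of the next $\lfloor(d-1)/3\rfloor$ rounds. ∎

Two gaps remain: the base of the exponential for the center of gravity, and the factor $\log d$ in the best regret of a similarity-invariant center.
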